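# Robust Bayes Pseudo-Posteriors without Tests: Exact Conditions for Exponential Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $R^{(\alpha)}$-posterior is a robust substitute for the Bayes posterior, built from the density power divergence. Ghosh, Majumder and Basu characterized its exponential convergence through tests against a modified model, under a merging hypothesis. We show that this hypothesis seldom holds for $\alpha>0$ and remove it for bounded densities, allowing arbitrary dependence and arbitrary parameter spaces. When the densities lie under an explicit ceiling, the tests can be removed too, leaving a necessary and sufficient condition that involves only the prior and the divergence. The ceiling is exact: above it, some prior giving probability one half to the truth is inconsistent. We also prove that an entropy condition on the prior is necessary and sufficient for a uniform form of consistency in all units of measurement. Contraction rates under adversarial outliers and applications to regression are given.

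## 1 Introduction

A few outliers can move a Bayes posterior arbitrarily far. A common remedy replaces the log-likelihood by a robust criterion. The resulting pseudo-posterior is no longer a conditional distribution under the model, so its consistency needs a separate theory.

For the ordinary posterior, Barron [1] characterized exponential convergence by tests and negligible parameter sets; see also [23]. Prior mass near the truth is not enough [2], and the tests are usually obtained from sufficient conditions on metric entropy [2, 6].

Prior mass is enough for fractional posteriors [4, 22, 24]. It is also enough for Gibbs posteriors whose learning rate is small enough for an exponential moment inequality, the *central condition*, to hold with some slack [10, 19, 20]. Other general results assume uniform separation of the empirical criterion [17] or bounds on its deviations [16]. Posteriors based on density powers have been studied in finite-dimensional models [5, 13, 14]. These works give sufficient conditions for consistency. To our knowledge, they do not determine when prior mass suffices for the $R^{(\alpha)}$-posterior, which has no free learning rate, or what is required when it does not.

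### 1.1 Background: The $R^{(\alpha)}$-Posterior and Its Convergence Theorem

Fix $\alpha>0$. For a density $f$ with respect to a $\sigma$-finite measure $\lambda$ on a standard Borel space $\chi$, put
$$q_f(x)=\frac{f^\alpha(x)-1}{\alpha}-\frac1{1+\alpha}\int f^{1+\alpha}d\lambda .$$
Given model densities $f_{i,\theta}$ and a prior $\pi_n$ on $\Theta_n$, the $R^{(\alpha)}$-posterior of [7, 8] is
$$\pi_n^{(\alpha)}(d\theta\mid \underline X_n)\propto e^{q_n(\theta)}\pi_n(d\theta),\qquad q_n(\theta)=\sum_{i=1}^n q_{f_{i,\theta}}(X_i).$$

Ghosh, Majumder and Basu [8] assume that $M_n^{(\alpha)}=\iint e^{q_n}d\lambda^n d\pi_n$ is finite. They normalize $e^{q_n}$ to a modified model and absorb the normalizing factors into a modified prior. They also assume that the marginal $m_n=\int e^{q_n}d\pi_n/M_n^{(\alpha)}$ *merges* with the true joint density $g^n$, meaning that $n^{-1}\log(m_n/g^n)\to0$.

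Their main result, Theorem 3.3, states that $\pi_n^{(\alpha)}(A_n^c\mid\underline X_n)$ is then exponentially small if and only if $\Theta_n=A_n\cup B_n\cup C_n$ for sets of the following kind. The modified prior probability of $B_n$ is exponentially small. The truth admits a consistent test whose type II error is exponentially small, uniformly over the modified models indexed by $C_n$.

### 1.2 Contributions of the Present Paper

- For bounded densities, we replace finiteness of $M_n^{(\alpha)}$ and merging by a prior mass condition (Theorem 3.1). For bounded IID models, the removed hypotheses are compatible with consistency only if the true density takes at most two values (Proposition 2.1).

- We find an explicit function $T_\alpha\ge1$ such that no tests are needed when $g_i\le1$ and $f_{i,\theta}\le T_\alpha(g_i)$, where $g_i$ are the true conditional densities. The criterion then uses the original prior for $B_n$ and mere separation for $C_n$. Every discrete model is covered.

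- This ceiling is exact, for every $\alpha>0$, every true density on a non-atomic space, and every bounded envelope of the model (Theorem 4.1).

- A change of units can push a model above the ceiling. We characterize by an entropy condition the priors that are safe in all units, uniformly in the truth (Theorem 4.2). The necessity of this condition is the main point.

All proofs are in the Appendix.

## 2 The General Set-up and the Ceiling

Let $X_1,\dots,X_n$ be adapted to a filtration $(\mathcal G_i)$, and let $g_i$ be the conditional density of $X_i$ given $\mathcal G_{i-1}$. The model densities $f_{i,\theta}$ are determined by $\mathcal G_{i-1}$, which may contain covariates. The measurable space $\Theta_n$ is arbitrary, and $0<\pi_n(\Theta_n)\le1$. All these objects may depend on $n$, and all functions and random sets are jointly measurable.

For $s,t\ge0$, define
$$a(s,t)=\frac{t^\alpha-s^\alpha}{\alpha},\qquad b(s,t)=\frac{t^{1+\alpha}-s^{1+\alpha}}{1+\alpha},\qquad d(s,t)=b-sa=\int_s^t v^{\alpha-1}(v-s)\,dv .$$
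Then
$$D(g,f)=\int d(g,f)\,d\lambda=\mathbb E_g(q_g-q_f)$$
is the density power divergence of [3], divided by $1+\alpha$. With $q_n^*=\sum_i q_{g_i}(X_i)$, put
$$D_n(\theta)=\frac1n\sum_{i=1}^nD(g_i,f_{i,\theta}),\qquad \Lambda_n(\theta)=q_n(\theta)-q_n^*,\qquad Z_n(A)=\int_Ae^{\Lambda_n}d\pi_n .$$
Thus $\pi_n^{(\alpha)}(A\mid\underline X_n)=Z_n(A)/Z_n(\Theta_n)$.

**Definition 2.1.** A sequence of events holds *eventually* if its probabilities tend to one (weak mode), or if almost surely it holds for all large $n$ (strong mode). A sequence $V_n$ is *exponentially small* if $V_n\le e^{-nr}$ eventually, for some constant $r>0$. The posterior is *exponentially consistent* if $\pi_n^{(\alpha)}(D_n>\epsilon\mid\underline X_n)$ is exponentially small for every $\epsilon>0$.

Unless a mode is specified, each result holds in both, with hypotheses and conclusions read in the same mode. We use two basic assumptions.

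**Assumption (U).** All $g_i$ and $f_{i,\theta}$ are bounded by one constant $M$.

**Assumption (P).** For all $\epsilon,r>0$, eventually $\pi_n(D_n\le\epsilon)\ge e^{-nr}$.

We first record why the hypotheses of [8] have to be replaced. Part (1) is a known observation [12].

**Proposition 2.1.** *Consider IID data with density $g$, a fixed model satisfying (U), and a fixed prior.*

1. *If $\lambda(\chi)=\infty$, then $M_n^{(\alpha)}=\infty$.*
2. *Let $\lambda(\chi)<\infty$. If merging holds and $\pi_n^{(\alpha)}(D_n>\epsilon\mid\underline X_n)\to0$ in probability for all $\epsilon>0$, then $g$ takes at most two values almost everywhere.*

The ceiling is defined through
$$H(s,t)=b(s,t)-s\big(e^{a(s,t)}-1\big).$$

**Lemma 2.2.** *For $0<s<1$, the equation $H(s,t)=0$ has a unique root $t=T_\alpha(s)$ in $(s,\infty)$. Put $T_\alpha(0)=\infty$ and $T_\alpha(1)=1$. Then $T_\alpha$ is non-increasing on $[0,1]$, and for $s\le1$,*
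$$H(s,t)\ge0\iff t\le T_\alpha(s).$$
*For $s>1$, we have $H(s,1)<0$.*

**Assumption (C).** For all $i$ and $\theta$, $g_i\le1$ and $f_{i,\theta}\le T_\alpha(g_i)$, $\lambda$-almost everywhere.

**Example 2.1 [Discrete Data].** Since $T_\alpha\ge1$, both (U) and (C) hold when all densities are at most one. This is automatic for counting measure. It covers binary and count regressions, Poisson autoregressions and Markov chains on countable spaces. $\square$

**Remark 2.1.** A change of the unit of measurement replaces $\lambda$ by $\lambda/\kappa$ and each density $f$ by $\kappa f$. It multiplies $\Lambda_n$ and $D_n$ by $\eta=\kappa^\alpha$. The unit therefore acts as a learning rate, as noted for a related posterior in [5].

## 3 Exponential Convergence in the General Set-up

### 3.1 Posterior Probabilities of Arbitrary Sets

Consider the following property of a sequence of sets $A_n\subseteq\Theta_n$. All sets in it may depend on the data.

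**(A)** There are constants $r_1,r_2>0$ and sets $B_n,C_n$ such that, eventually,
$$A_n\cup B_n\cup C_n=\Theta_n,\qquad \pi_n(B_n)\le e^{-nr_1},\qquad \inf_{\theta\in C_n}D_n(\theta)\ge r_2 .$$

**Theorem 3.1 [Exponential convergence without merging or tests].** *Assume (U) and (P).*

1. *If (C) holds, then for every sequence $A_n$,*
$$\pi_n^{(\alpha)}(A_n^c\mid\underline X_n)\ \text{is exponentially small}\iff\text{(A) holds}.\tag{1}$$
*In particular, the posterior is exponentially consistent.*

2. *Whether or not (C) holds, the following are equivalent.*
   - *(a) The posterior is exponentially consistent.*
   - *(b) The criterion (1) is valid for every sequence $A_n$.*
   - *(c) For each $\epsilon>0$ there are $r>0$ and events $S_n$ such that $S_n^c$ holds eventually and $\mathbb E[1_{S_n^c}Z_n(D_n>\epsilon)]\le e^{-nr}$ for large $n$.*

Part (1) needs no entropy, smoothness, stationarity or mixing condition. For non-random densities and sets, (P) and (A) are deterministic, so exponential convergence in probability implies exponential convergence with probability one.

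**Remark 3.1.** Condition (c) is the analogue of the testing condition in [1, 8, 23]. To see this, replace $q_n^*$ by any statistic for which $n^{-1}\log Z_n(\Theta_n)\to0$. The posterior probability of $A_n^c$ is then exponentially small exactly when $Z_n(A_n^c)$ is. By Markov's inequality, this is (c) with $A_n^c$ in place of $\{D_n>\epsilon\}$. The choice $q_n^*=\log(M_n^{(\alpha)}g^n)$ turns the hypothesis into merging and the expectation into an averaged type II error, which gives the theorem of [8]. With our choice of $q_n^*$, no such hypothesis is needed.

### 3.2 Finite-Sample Bounds and Outliers

**Theorem 3.2.** *Assume (U) and (C). There are $c,\Gamma>0$, depending only on $\alpha$ and $M$, such that with probability at least $1-2\delta$, for all $x,\epsilon>0$,*
$$\pi_n^{(\alpha)}(D_n>x\mid\underline X_n)\le\frac{\exp\{-cn\min(x,x^3)+\Gamma n\epsilon\}}{\delta^2\,\pi_n(D_n\le\epsilon)^2}.\tag{2}$$
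*If $g_i\le m<1$ and $M<T_\alpha(m)$, then $\min(x,x^3)$ can be replaced by $x$, with $c$ depending also on $m$.*

**Corollary 3.3.** *Suppose the densities are non-random, $g_i\le m<1$, and (U) holds with $M<T_\alpha(m)$. Suppose that $\pi_n(D_n\le\epsilon_n^2)\ge e^{-n\epsilon_n^2}$. Let an adversary who sees the sample replace $k_n$ observations, and put $x_n=\epsilon_n^2+k_n/n$. There is $L=L(\alpha,m,M)$ such that, with probability at least $1-2e^{-n\epsilon_n^2}$, the posterior computed from the altered sample gives mass at most $e^{-nx_n}$ to $\{D_n>Lx_n\}$.*

## 4 Application (I): IID Models

Let the data be IID with density $g$. For a bounded measurable $F\ge0$, let $\mathcal F$ be the set of densities $f\le F$, with the $L_1$ distance. We consider fixed probability priors $\pi$ on $\mathcal F$. By Lemma A.1 below, divergence neighborhoods and $L_1$ neighborhoods of $g\in\mathcal F$ are equivalent. So (P) says exactly that $g$ is in the support of $\pi$.

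### 4.1 Exactness of the Ceiling

**Theorem 4.1.** *Let $\lambda$ be non-atomic, $g\in\mathcal F$ and $1<\int F\,d\lambda\le\infty$.*

1. *Suppose that $g\le1$ and $F\le T_\alpha(g)$ almost everywhere. Then, for every prior on $\mathcal F$, the posterior is exponentially consistent with probability one if and only if $g$ is in the support of the prior.*

2. *In every other case, there are a prior on a countable subset of $\mathcal F$ with $\pi(\{g\})=1/2$, a measurable set $E'$, and $\zeta>0$, such that*
$$\pi_n^{(\alpha)}\Big(\Big\{f:\Big|\int_{E'}(f-g)\,d\lambda\Big|<\zeta\Big\}\,\Big|\,\underline X_n\Big)$$
*is exponentially small with probability one.*

Thus the supremum of the constants $M$ for which every prior on Lebesgue densities bounded by $M$ is consistent throughout its support is exactly $1$, for every $\alpha>0$, and it is attained. In part (2) the robust posterior fails even to estimate the probability of one fixed set. The ordinary posterior under the same prior is consistent, by Doob's theorem.

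### 4.2 Priors That Are Safe in Every Unit

Now let $F$ be integrable. Following Remark 2.1, the posterior *in unit $\eta$* is the one with $\Lambda_n$ replaced by $\eta\Lambda_n$.

Let $\Pi_n^{g,\eta}$ denote this posterior under the prior $(\delta_g+\pi)/2$, the usual prior for testing $g$ against $\pi$. The atom makes (P) hold uniformly in $g$. Any failure of $\Pi_n^{g,\eta}$ is therefore caused by the mass that $\pi$ puts away from the truth.

**Assumption (S).** For all $\epsilon,K>0$ and all large $N$, some union of at most $e^N$ balls of radius $\epsilon$ in $\mathcal F$ has prior probability at least $1-e^{-KN}$.

**Theorem 4.2.** *Let $F$ be bounded and integrable, and fix $\alpha>0$. The following are equivalent.*

- *(a) The prior $\pi$ satisfies (S).*
- *(b) For all $\eta,\epsilon>0$ and $0<r<\eta\epsilon$,*
$$\sup_{g\in\mathcal F}P_g\big\{\Pi_n^{g,\eta}(f:D(g,f)>\epsilon)>e^{-nr}\big\}\to0\quad\text{exponentially fast}.$$
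- *(c) For all $\eta,\epsilon>0$, $\ \sup_{g\in\mathcal F}\mathbb E_g\,\Pi_n^{g,\eta}(f:D(g,f)>\epsilon)\to0$.*

*Under (S), the posterior based on $\pi$ itself satisfies (1) with probability one, in every unit and at every $g$ in the support of $\pi$.*

Since (S) does not involve $\alpha$, properties (b) and (c) hold either for all $\alpha>0$ or for none. The necessity of (S) concerns uniformity in $g$. In the next example the failure already occurs at a single density.

**Example 4.1 [Random Histograms].** Draw $k$ with probability $w(k)$, and cut $[0,1]$ into $k$ equal intervals. Let the density be $1+U_j$ on the left half of the $j$th interval and $1-U_j$ on its right half, with the $U_j$ independent and uniform on $[-1,1]$. The posterior is consistent at the uniform density in every unit if and only if
$$k^{-1}\log w(k)\to-\infty .$$
So a Poisson prior on $k$ is safe and a geometric prior is not. The ordinary posterior is consistent under both, by the sieve theorem of [6]. $\square$

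## 5 Application (II): Non-homogeneous and Dependent Regression Models

Let $\mu_{i,\theta}$ be any $\mathcal G_{i-1}$-measurable predictor, with true value $\mu_i$. We consider two models.

- In the *logistic model*, $f_{i,\theta}$ and $g_i$ are Bernoulli with log-odds $\mu_{i,\theta}$ and $\mu_i$. Here we put $\sigma_\theta=\sigma_0=1$.
- In the *normal model*, they are $N(\mu_{i,\theta},\sigma_\theta^2)$ and $N(\mu_i,\sigma_0^2)$. We require $m:=(2\pi\sigma_0^2)^{-1/2}\le1$ and $(2\pi\sigma_\theta^2)^{-1/2}\le T_\alpha(m)$.

For instance, $\sigma_0=1$ and $\alpha=1/2$ give $T_\alpha(m)\approx3.22$, so all $\sigma_\theta\ge1/8$ are allowed.

**Corollary 5.1.** *In either model, suppose that for all $\epsilon,r>0$, eventually*
$$\pi_n\Big(\frac1n\sum_i|\mu_{i,\theta}-\mu_i|+|\sigma_\theta-\sigma_0|\le\epsilon\Big)\ge e^{-nr}.$$
*Then (1) holds, and the posterior probability of $\{n^{-1}\sum_i\|f_{i,\theta}-g_i\|_1>\epsilon\}$ is exponentially small for every $\epsilon>0$.*

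For linear predictors $t_i^T\beta$ and a fixed prior, it suffices that $n^{-1}\sum_i\|t_i\|$ stays bounded and that the true parameter is in the support. In the logistic case, this removes the bounded-design and eigenvalue conditions of [8, Theorem 5.5] for proper priors, and gives convergence with probability one. The predictors may also be nonparametric or depend on past responses.

## 6 Concluding Remarks

Under the ceiling, the prior and the divergence alone decide which $R^{(\alpha)}$-posterior probabilities are exponentially small. Above it, the complexity of the prior matters. For a bounded model containing the truth, one can always get under the ceiling by choosing a unit in which all densities are at most one. Our exact conditions do not cover unbounded models, such as normal mixtures with arbitrarily small variances.

## Appendix A: Two Lemmas and the Ceiling

Throughout, $\Delta=M^\alpha/\alpha$. For densities $f,g\le M$ we have $|a(g,f)|\le\Delta$ and $|q_f-q_g|\le2\Delta$.

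**Proof of Lemma 2.2.** The function $u(t)=te^{-t^\alpha/\alpha}$ increases strictly on $[0,1]$ and decreases strictly to zero on $[1,\infty)$. We have $H(s,s)=0$ and
$$\partial_tH=t^{\alpha-1}e^{t^\alpha/\alpha}\{u(t)-u(s)\},\qquad \partial_sH=(s^\alpha-1)(e^{a}-1).$$

For $0<s<1$, let $s'>1$ satisfy $u(s')=u(s)$. Then $H(s,\cdot)$ strictly decreases on $[0,s]$, increases on $[s,s']$, and then decreases to $-\infty$. This gives the root $T_\alpha(s)>s'$ and the stated signs.

For $s=1$, the function is strictly decreasing. For $s=0$, it is non-negative. For $s>1$, it increases strictly on $[1,s]$, so $H(s,1)<0$. Finally, $\partial_sH\le0$ for $s\le1\le t$, so $T_\alpha$ is non-increasing. $\square$

**Lemma A.1.** *For each $0<\zeta<M$ there is $\omega(\zeta)>0$ such that, for all densities $f,g\le M$,*
$$\frac{D(g,f)}{\Delta}\le\|f-g\|_1\le2\int\min(g,\zeta)\,d\lambda+\frac{2M}{\omega(\zeta)}D(g,f).$$

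**Proof.** The first inequality follows from $d(s,t)\le|t-s|\,|a(s,t)|$. For the second, let $\omega(\zeta)$ be the minimum of $d(s,t)$ over $s,t\in[0,M]$ with $|s-t|\ge\zeta$. Split $\|f-g\|_1=2\int(g-f)_+$ according to whether $g-f<\zeta$. $\square$

The next lemma turns the ceiling into a quantitative central condition. On finite sample spaces, the inequality $I\ge0$ also follows from the theory of mixable losses [20, 21].

**Lemma A.2.** *Let $f,g\le M$ be densities and $X\sim g$. Put $\xi=q_f(X)-q_g(X)$, $D=D(g,f)$ and $I=-\log\mathbb Ee^\xi$.*

1. *For each real $p$ there is $\Gamma_p=\Gamma_p(\alpha,M)>0$ with $\mathbb Ee^{p\xi}\le e^{\Gamma_pD}$.*
2. *If $g\le1$ and $f\le T_\alpha(g)$, then $I\ge0$ and $D\le K_\alpha(I+I^{1/3})$, where $K_\alpha$ depends only on $\alpha$.*
3. *If $g\le m<1$ and $M<T_\alpha(m)$, then $I\ge cD$ for some $c=c(\alpha,m,M)>0$.*

**Proof.** Write $a=a(g,f)$ and $\bar b=\int b(g,f)$, so that $\xi=a(X)-\bar b$.

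(1) The ratio $s\,a(s,t)^2/d(s,t)$ is homogeneous of degree $\alpha$, is continuous off the diagonal, and tends to $2$ at $(1,1)$. It is therefore bounded on $\{\max(s,t)=1\}$, and hence on $[0,M]^2$. Thus $\operatorname{Var}\xi\le\int ga^2$ is at most a constant times $D$. Since $\mathbb E\xi=-D$ and $|\xi+D|\le2\Delta$, Taylor's formula gives
$$\log\mathbb Ee^{p\xi}\le-pD+\tfrac12p^2e^{2|p|\Delta}\operatorname{Var}\xi .$$

(2) Put $\bar H=\int H(g,f)\ge0$ and $z=\int g(e^a-1)=\bar b-\bar H$. Then $\mathbb Ee^\xi=e^{-\bar b}(1+z)$, so
$$I=\bar H+\{z-\log(1+z)\}\ge\bar H.\tag{3}$$
For $z\ge0$ the term in braces is at least $z^2/(2+2z)$. Hence $z\le2I+\sqrt{2I}$.

Next let $t\le s\le1$ with $s>0$, and put $w=-a(s,t)\le1/\alpha$. In
$$H(s,t)=\int_t^sv^{\alpha-1}\big(se^{a(s,v)}-v\big)\,dv,$$
substitute $y=-a(s,v)$. Since $s\le1$,
$$v=s(1-\alpha y/s^\alpha)^{1/\alpha}\le s(1-\alpha y)^{1/\alpha}\le se^{-y-\alpha y^2/2}.$$
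Therefore, for some $c_\alpha>0$,
$$H(s,t)\ge s\int_0^we^{-y}(1-e^{-\alpha y^2/2})\,dy\ge c_\alpha sw^3 .$$
By Jensen's inequality, the negative part of $a$ satisfies $\int ga_-\le(\bar H/c_\alpha)^{1/3}$. The claim now follows from
$$D=\bar H+z-\int ga\le3I+\sqrt{2I}+(I/c_\alpha)^{1/3}.$$

(3) Choose $M'$ with $\max(M,1)<M'<T_\alpha(m)$. Then $H(m,M')>0$. For some $\kappa>1$ we thus have $\kappa m<1$, $\kappa M\le M'$ and $H(\kappa m,M')>0$. By Lemma 2.2, $H(\kappa s,\kappa t)\ge0$ for all $s\le m$ and $t\le M$.

With $p=\kappa^\alpha$ and $\phi(y)=e^y-1-y$, this inequality reads $s\phi(pa)\le pd$. The ratio $\phi(py)/\phi(y)$ exceeds $p$ by strict convexity, and tends to $p^2$ at zero. So it is at least some $p'>p$ on $[-\Delta,\Delta]$. Hence $H=d-s\phi(a)\ge(1-p/p')d$, and (3) completes the proof. $\square$

## Appendix B: Proofs for Section 3 and Proposition 2.1

### B.1 Proof of Theorem 3.1

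We use the standard device of integrating an exponential moment bound over the prior [10, 24].

*Step 1: sets near the truth.* Let $\Gamma=\max(\Gamma_{-1},\Gamma_2)$. Applying Lemma A.2(1) conditionally on $\mathcal G_{n-1},\dots,\mathcal G_0$, and then Tonelli's theorem, gives
$$\mathbb E\int e^{p\Lambda_n-\Gamma nD_n}d\pi_n\le1,\qquad p=-1,2.\tag{4}$$
By Markov's inequality and the Borel–Cantelli lemma, both integrals are eventually at most $n^2$. On this event, the Cauchy–Schwarz inequality gives, simultaneously for all $\epsilon>0$ and all $B\subseteq\{D_n\le\epsilon\}$,
$$\pi_n(B)^2\le n^2e^{\Gamma n\epsilon}Z_n(B),\qquad Z_n(B)^2\le n^2e^{\Gamma n\epsilon}\pi_n(B).\tag{5}$$
The first inequality and (P) show that
$$Z_n(\Theta_n)\ge e^{-nr}\quad\text{eventually, for every }r>0.\tag{6}$$

*Step 2: (a) and (c) are equivalent.* Let (N) be the statement that $Z_n(D_n>\epsilon)$ is exponentially small for every $\epsilon>0$. Markov's inequality and the Borel–Cantelli lemma show that (c) implies (N). The choice $S_n=\{Z_n(D_n>\epsilon)>e^{-nr}\}$ gives the converse.

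By (6), (N) implies (a). Under (a), for each $\epsilon>0$, eventually
$$Z_n(\Theta_n)\le2Z_n(D_n\le\epsilon)\le2ne^{\Gamma n\epsilon/2}.$$
Hence
$$Z_n(\Theta_n)\le e^{nr}\quad\text{eventually, for every }r>0,\tag{7}$$
and (N) follows.

*Step 3: (a) and (b) are equivalent.* Assume (a). By (6) and (7), the posterior probability of $A_n^c$ is exponentially small exactly when $Z_n(A_n^c)$ is.

If (A) holds, take $\epsilon<\min(r_2,r_1/\Gamma)$. Then eventually
$$Z_n(A_n^c)\le Z_n(B_n\cap\{D_n\le\epsilon\})+Z_n(D_n>\epsilon).$$
Both terms are exponentially small, by (5) and (N).

Conversely, let $Z_n(A_n^c)\le e^{-nr}$ eventually, and take $\epsilon<r/\Gamma$. By (5), the sets $B_n=A_n^c\cap\{D_n\le\epsilon\}$ and $C_n=\{D_n>\epsilon\}$ satisfy (A). Thus (b) holds. Finally, (b) implies (a) on taking $A_n=\{D_n\le\epsilon\}$.

*Step 4: (C) implies (N).* Let $I_n(\theta)$ be the average, over $i\le n$, of the quantity $I$ of Lemma A.2 for the pair $(g_i,f_{i,\theta})$. Successive conditioning gives
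$$\mathbb E\int e^{\Lambda_n+nI_n}d\pi_n\le1 .$$
By Lemma A.2(2) and concavity, $D_n\le K_\alpha(I_n+I_n^{1/3})$. So $D_n>x$ implies $I_n\ge c\min(x,x^3)$, for some $c=c(\alpha)>0$. With probability at least $1-\delta$, therefore,
$$Z_n(D_n>x)\le\delta^{-1}e^{-cn\min(x,x^3)}\quad\text{for all }x>0.\tag{8}$$
Taking $\delta=n^{-2}$ proves (N), and with it part (1). $\square$

### B.2 Proofs of Theorem 3.2 and Corollary 3.3

By (4) with $p=-1$ and the Cauchy–Schwarz inequality, with probability at least $1-\delta$,
$$Z_n(\Theta_n)\ge\delta e^{-\Gamma n\epsilon}\pi_n(D_n\le\epsilon)^2\quad\text{for all }\epsilon>0.$$
Dividing (8) by this bound gives (2). In the strict case, Lemma A.2(3) gives $I_n\ge cD_n$, which improves (8) as claimed.

Replacing one observation changes $q_n(\theta)$ by at most $\Delta$, a fact used for differential privacy in [11]. So $k_n$ replacements multiply any posterior probability by at most $e^{2k_n\Delta}$. Apply the theorem with $\epsilon=\epsilon_n^2$, $\delta=e^{-n\epsilon_n^2}$ and $x=Lx_n$, where $cL=\Gamma+5+2\Delta$. $\square$

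### B.3 Proof of Proposition 2.1

Put $Q(f)=\int e^{q_f}d\lambda$, so that $M_n^{(\alpha)}=\int Q(f_\theta)^nd\pi$. Each $e^{q_f}$ is bounded below by a positive constant, which proves (1).

In (2), consistency forces $\pi(D_n\le\epsilon)>0$ for all $\epsilon>0$. By Lemma A.1 and bounded convergence, $Q(f)\to Q(g)$ as $D(g,f)\to0$. Hence $\liminf n^{-1}\log M_n^{(\alpha)}\ge\log Q(g)$.

The derivation of (7) used only consistency. With the law of large numbers, it gives
$$\frac1n\log\frac{m_n}{g^n}=\frac1n\log\frac{Z_n(\Theta_n)}{M_n^{(\alpha)}}+\frac1n\sum_i\log\frac{e^{q_g(X_i)}}{g(X_i)}\le-\mathrm{KL}\Big(g,\frac{e^{q_g}}{Q(g)}\Big)+o_P(1),$$
where KL is the Kullback–Leibler divergence. Merging forces this divergence to vanish. Then $ge^{-g^\alpha/\alpha}$ is constant almost everywhere, and $t\mapsto te^{-t^\alpha/\alpha}$ takes each value at most twice. $\square$

## Appendix C: Proofs for Sections 4 and 5

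In C.1 and C.2, $M=\sup F$.

### C.1 Proof of Theorem 4.1

Sufficiency in (1) follows from Theorem 3.1 and Lemma A.1. Necessity holds because a set of prior probability zero has posterior probability zero.

For (2) we use many randomly scattered perturbations with slowly decreasing prior weights, in the spirit of the counterexamples in [2, 9].

*Step 1: the densities.* By Lemma 2.2 and non-atomicity, there are disjoint sets $E,E'$ of finite positive measure and a function $t\le F$ on $E$ with $H(g,t)<0$, chosen as follows.

- If $\lambda(g>1)>0$, take $E\subseteq\{g>1\}$ and $t=1$. Take $E'$ on which $F-g$ is bounded away from zero, which is possible since $\int F>1$.
- Otherwise take $E\subseteq\{F>T_\alpha(g)\}$ and $t=F$. Take $E'$ on which $g$ is bounded away from zero.

In both cases $t-g$ is non-zero and has one sign on $E$. Put $\psi=-\lambda(E')^{-1}\int_E(t-g)\ne0$. For small $p\in(0,1)$ we have $0\le g+p\psi\le F$ on $E'$.

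Let $\nu$ be the probability measure on $E$ with density proportional to $|t-g|$. It is non-atomic, so there are $\nu$-independent sets $E_1,E_2,\dots\subseteq E$ with $\nu(E_k)=p$. Define
$$f_k=g+(t-g)1_{E_k}+p\psi1_{E'}.$$
Each $f_k$ belongs to $\mathcal F$, and $|\int_{E'}(f_k-g)|=\zeta:=p|\psi|\lambda(E')$.

*Step 2: their weak limit.* The functions $1_{E_k}-p$ are bounded and orthogonal in $L_2(\nu)$. By Bessel's inequality and the density of $L_2(\nu)$ in $L_1(\nu)$, we get $\int_{E_k}\varphi\,d\lambda\to p\int_E\varphi\,d\lambda$ for every $\varphi$ integrable on $E$. In particular,
$$\int b(g,f_k)\to\bar b:=p\int_Eb(g,t)+\int_{E'}b(g,g+p\psi).$$
Likewise, $W_k=\exp(q_{f_k}-q_g)$ converges weakly in $L_2(g\,d\lambda)$ to the function $W$ given by
$$e^{\bar b}W=\begin{cases}1+p(e^{a(g,t)}-1)&\text{on }E,\\ e^{a(g,g+p\psi)}&\text{on }E',\\ 1&\text{elsewhere.}\end{cases}$$
Since $d(s,s+y)=o(|y|)$ uniformly for bounded $s$, we have, as $p\to0$,
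$$\begin{aligned}\gamma:=\int g\log W&=\int_E\big[g\log\{1+p(e^{a(g,t)}-1)\}-p\,b(g,t)\big]-\int_{E'}d(g,g+p\psi)\\&=-p\int_EH(g,t)+o(p).\end{aligned}$$
Fix $p$ so small that $\gamma>0$.

*Step 3: the prior.* All $W_k$ and $W$ take values in $[R^{-1},R]$ for some $R\ge1$. By weak convergence, we may pass to a subsequence and relabel so that, with inner products in $L_2(g\,d\lambda)$,
$$\big|\langle W_j,W\rangle-\|W\|^2\big|\le2^{-j},\qquad\big|\langle W_j,W_k\rangle-\|W\|^2\big|\le2^{-j}\quad(j<k).$$
Give $g$ prior mass $1/2$, and give $f_k$ mass $c_0/\{k\log^2(k+1)\}$, where $c_0$ normalizes the prior. With $N=\lceil(2R^4)^n\rceil$, put
$$V_n=\frac1N\sum_{N<k\le2N}\prod_{i=1}^nW_k(X_i),\qquad \bar V_n=\prod_{i=1}^nW(X_i)\ge R^{-n}.$$
Expand the square, using independence and the bound $|x^n-y^n|\le nR^{2n}|x-y|$ on $[0,R^2]$. This gives
$$\mathbb E(V_n-\bar V_n)^2\le R^{2n}(N^{-1}+3n2^{-N}).$$
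Thus $P(V_n<\bar V_n/2)\le4R^{4n}(N^{-1}+3n2^{-N})$, which is summable.

Each $f_k$ with $N<k\le2N$ has prior mass at least $c_1/(Nn^2)$, for a constant $c_1>0$. Also $n^{-1}\log\bar V_n\to\gamma$ almost surely. So almost surely, for large $n$,
$$Z_n(\mathcal F)\ge c_1n^{-2}V_n\ge e^{n\gamma/2}.$$
The set in the theorem contains $g$ and no $f_k$. Its posterior probability is therefore $1/\{2Z_n(\mathcal F)\}$, which is exponentially small. $\square$

### C.2 Proof of Theorem 4.2

Write $\Lambda_n(f)=\sum_i(q_f-q_g)(X_i)$ and $Z_n^\eta(A)=\int_Ae^{\eta\Lambda_n}d\pi$. Then
$$\Pi_n^{g,\eta}(A)=\frac{1_A(g)+Z_n^\eta(A)}{1+Z_n^\eta(\mathcal F)}.\tag{9}$$

**(a) implies (b).** This direction is a sieve argument in the manner of [6]. Fix $\delta>0$. As $\|f-h\|_1\to0$, we have $\mathbb E_g|q_f-q_h|\to0$ uniformly over $f,g,h\in\mathcal F$, because $g\le M$ and $t^\alpha$ is uniformly continuous on $[0,M]$. So there is $\rho>0$ such that $\|f-h\|_1\le\rho$ implies
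$$\mathbb E_ge^{\eta(q_f-q_h)}\le e^\delta,\qquad\eta|D(g,f)-D(g,h)|\le\delta\qquad\text{for all }g\in\mathcal F.$$
By Hoeffding's inequality there is $\beta>0$, independent of $g$ and $h$, such that
$$P_g\{\eta\Lambda_n(h)>-n\eta D(g,h)+n\delta\}\le e^{-2\beta n}.$$

Apply (S) with radius $\rho$, $N=\lfloor\beta n\rfloor$, and $K$ so large that the uncovered set has prior mass at most $e^{-n\eta(2\Delta+\epsilon)}$. That set contributes at most $e^{-n\eta\epsilon}$ to $Z_n^\eta$.

For a covered $f$, let $h_f$ be the first center within distance $\rho$. Outside an event of probability $e^{-\beta n}$, the Hoeffding event occurs for no center. By Markov's inequality, outside an event of probability $e^{-n\delta}$,
$$\int_{\text{covered}}e^{\eta\{\Lambda_n(f)-\Lambda_n(h_f)\}}d\pi\le e^{2n\delta}.$$
Outside both events,
$$Z_n^\eta(f:D(g,f)>\epsilon)\le e^{-n\eta\epsilon}(1+e^{4n\delta}).$$
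Since $\delta$ is arbitrary, (9) gives (b). The same bound gives (N) almost surely in every unit, so Theorem 3.1(2) yields the last assertion of the theorem.

**(b) implies (c).** This is immediate.

**(c) implies (a).** Suppose that (S) fails. Then there are $\epsilon,K>0$ and arbitrarily large $N$ for which every union of at most $e^N$ balls of radius $\epsilon$ misses prior mass greater than $e^{-KN}$. Fix such an $N$. Put $F_0=F/\int F$ and $L=\log\int F$. Then $L>0$, since $\mathcal F$ has more than one element, and $0\le\mathrm{KL}(f,F_0)\le L$ on $\mathcal F$.

We shall find a density at which the prior overfits. The argument combines Fano's inequality, a conditioning argument like that of [18], and Marton's coupling [15].

*Step 1: a diffuse part of the prior.* Starting from $\mathcal F$, repeatedly delete a ball of radius $\epsilon$ that carries more than a fraction $e^{-N/2}$ of the remaining mass. After $\lfloor e^N\rfloor$ deletions the remaining mass would be at most $\exp(-\lfloor e^N\rfloor e^{-N/2})<e^{-KN}$, for large $N$. So the process stops earlier. It leaves a set $A$ with $\pi(A)>e^{-KN}$ such that $\mu=\pi(\cdot\mid A)$ gives every ball of radius $\epsilon$ mass at most $e^{-N/2}$.

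*Step 2: an auxiliary sample.* Draw $f\sim\mu$ and then $Y_1,Y_2,\dots$ IID from $f$. Let
$$h_m=\mathbb E[f\mid Y_1,\dots,Y_m]\in\mathcal F,\qquad J_m=\mathbb E\,\mathrm{KL}(h_m,F_0)\in[0,L].$$
The martingale property gives, for $j\ge m$,
$$\mathbb E\,\mathrm{KL}(h_j,h_m)=J_j-J_m,\qquad\mathbb E\,\mathrm{KL}(f,h_m)=\mathbb E\,\mathrm{KL}(f,F_0)-J_m\le L.$$
So $J_m$ is non-decreasing. By the chain rule, the mutual information between $f$ and $(Y_1,\dots,Y_m)$ is at most $Lm$.

If $f$ and the sample were independent, the event $\{\|f-h_m\|_1\le\epsilon\}$ would have probability at most $e^{-N/2}$. Fano's inequality, in the form $P(E)\log\{1/Q(E)\}\le\mathrm{KL}(P,Q)+\log2$, therefore gives
$$P(\|f-h_m\|_1\le\epsilon)\le\frac{Lm+\log2}{N/2}\le\frac12\qquad\text{when }Lm\le N/8$$
and $N$ is large. Since $\int\min(F,\zeta)\to0$ as $\zeta\to0$, Lemma A.1 provides $\gamma=\gamma(\epsilon,F,\alpha)>0$ with
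$$\mathbb E\,D(f,h_m)\ge\gamma\qquad\text{when }Lm\le N/8.\tag{10}$$

Fix an integer $\ell$ with $2\Delta\sqrt{L/(2\ell)}\le\gamma/2$, and put $n=\lfloor N/(8L\ell)\rfloor$. For some $m\in\{0,n,\dots,(\ell-1)n\}$,
$$J_{m+n}-J_m\le L/\ell.\tag{11}$$
Fix this $m$, and note that $L(m+n)\le N/8$.

*Step 3: overfitting on the auxiliary sample.* Define
$$\Phi_g(x_1,\dots,x_n)=\log\int\exp\Big\{\eta\sum_i(q_{f'}-q_g)(x_i)\Big\}\pi(df').$$
Changing one argument changes $\Phi_g$ by at most $2\eta\Delta$.

Apply the inequality $\log\int e^vd\pi\ge\int v\,d\tau-\mathrm{KL}(\tau,\pi)$, with $\tau$ the conditional law of $f$ given $Y_1,\dots,Y_{m+n}$. Here
$$\mathbb E\,\mathrm{KL}(\tau,\pi)\le L(m+n)-\log\pi(A)\le(K+1)N.$$
Given $f$ and $Y_1,\dots,Y_m$, each $(q_f-q_{h_m})(Y_{m+i})$ has mean $D(f,h_m)$. By (10),
$$\mathbb E\,\Phi_{h_m}(Y_{m+1},\dots,Y_{m+n})\ge\eta\gamma n-(K+1)N .$$

*Step 4: passing to IID data.* The conditional density of $Y_{m+i}$ given the earlier $Y$'s is $h_{m+i-1}$. Generate the pairs $(Y_{m+i},X_i)$ successively from a maximal coupling of $h_{m+i-1}$ and $h_m$. The $Y$'s keep their joint law. Given $Y_1,\dots,Y_m$, the $X_i$ are IID from $h_m$.

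By Pinsker's inequality, Jensen's inequality and (11), $P(X_i\ne Y_{m+i})\le\sqrt{L/(2\ell)}$. The choice of $\ell$ now gives
$$\mathbb E\,\Phi_{h_m}(X_1,\dots,X_n)\ge\eta\gamma n/2-(K+1)N .$$
For large $N$ we have $N\le16L\ell n$. Take $\eta=\{4+32L\ell(K+1)\}/\gamma$, which does not depend on $N$. The right side is then at least $2n$.

So some value $g\in\mathcal F$ of $h_m$ satisfies $\mathbb E_g\Phi_g\ge2n$. By the bounded differences inequality,
$$P_g\{Z_n^\eta(\mathcal F)<e^n\}\le\exp\{-n/(2\eta^2\Delta^2)\}.$$

*Step 5: inconsistency.* Put $\epsilon'=1/(4\Gamma_\eta)$. By Lemma A.2(1), $\mathbb E_gZ_n^\eta(f:D(g,f)\le\epsilon')\le e^{n/4}$. By Markov's inequality and (9),
$$\Pi_n^{g,\eta}(f:D(g,f)\le\epsilon')\le(1+e^{n/2})e^{-n},$$
with probability tending to one along our sequence of pairs $(n,g)$. Hence (c) fails. $\square$

### C.3 Proof of the Claim in Example 4.1

Here $F=2$, and the uniform density is in the support of the prior.

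Suppose that $k^{-1}\log w(k)\to-\infty$. Given $\epsilon\in(0,1)$, the histograms with $k\le cN$ are covered by $\sum_{k\le cN}(3/\epsilon)^k\le e^N$ balls of radius $\epsilon$, if $c$ is small. For every $K$, the remaining mass is at most $e^{-KN}$ for large $N$. So (S) holds and Theorem 4.2 applies.

Otherwise, $w(n)\ge e^{-Kn}$ for some $K$ and infinitely many $n$. For these $n$, consider the histograms with $k=n$. The fraction of intervals containing exactly one observation tends in probability to $e^{-1}>1/3$.

Restrict each $U_j$ to have modulus in $[v,2v]$ and the sign of the left count minus the right count in its interval, with ties broken arbitrarily. This has conditional prior probability $(v/2)^n$. We have $a(1,1\pm U_j)=\pm U_j+O(v^2)$ and $\int b(1,f)=O(v^2)$. So for a small fixed $v$, with probability tending to one, all these histograms satisfy $\Lambda_n\ge nv/4$. For large $\eta$,
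$$Z_n^\eta(\mathcal F)\ge e^{-Kn}(v/2)^ne^{\eta nv/4}\ge e^n .$$
Step 5 of C.2, without the atom, gives inconsistency. $\square$

### C.4 Proof of Corollary 5.1

Assumptions (U) and (C) hold by Example 2.1 and the monotonicity of $T_\alpha$. In both models, $\|f_{i,\theta}-g_i\|_1$ is at most a constant times $|\mu_{i,\theta}-\mu_i|+|\sigma_\theta-\sigma_0|$, because the scales are bounded below. The first inequality of Lemma A.1 gives (P), so Theorem 3.1(1) applies.

In both models, $\int\min(g_i,\zeta)\,d\lambda\to0$ as $\zeta\to0$, uniformly in $\mu_i$. Averaging the second inequality of Lemma A.1 over $i$ shows that the set in the corollary lies in $\{D_n>\epsilon'\}$ for some $\epsilon'>0$. $\square$
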